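\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Kraft Inequality for Exact Broadcast Repair of Partial Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact repair is considered for $n$ cache nodes, any $k$ of which recover a file, when $r$ nodes each lose the same fraction of their data and every other node broadcasts a function of its own content. The fraction is unknown when the file is encoded, so one code must serve all loss sizes. Let $c(x)$ be the number of symbols broadcast per additional lost symbol at loss fraction $x$, and let $K_b=\int_0^1 dx/\langle c(x)+b\rangle$, where $\langle\cdot\rangle$ clips to the interval $[1,n/(n-k)]$. For a nondecreasing $c$ and code rate $R$, we prove that $K_0\le 1-R$ is sufficient, that $K_1\le 1-R$ is necessary for linear codes, and that $K_2\le 1-R$ is necessary for all codes whenever $r$ divides $n$ and $k$. For these parameters, the information-theoretic trade-off is thus determined for all loss sizes at once, to within two transmitted symbols per lost symbol. For $r=1$ and $k=n-1$ the gap is closed, again over all codes, in two cases: for any single loss size, and for integer costs whose nonzero values are at least nine apart and at least nine.
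\end{abstract}

\section{Introduction}
A cache at the wireless edge can lose anything from a few packets to its whole memory. Neighboring caches can restore the lost data over the air, and a small loss should need little transmission. The file, however, is encoded before the damage occurs. The designer must therefore divide a fixed amount of redundancy among losses of all sizes.

Dimakis et al. \cite{dimakis} found the trade-off between storage and repair bandwidth for the complete failure of one node. Broadcast repair of partial failures was introduced in \cite{gerami}, and broadcast repair of several complete failures was analyzed in \cite{hu}. Mital, Kralevska, G\"und\"uz and Ling \cite{mital} combined the two. They derived the cut-set trade-off when $r$ nodes each retain a fraction $\rho$ of their data, and gave codes in \cite{mital2}. Their trade-off is for one value of $\rho$, fixed in advance. It is also for \textit{functional} repair, in which the stored data may change from round to round.

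Under \textit{exact} repair the original data is restored, and the cut-set bound is no longer tight \cite{tian433}. For one complete failure and $k=n-1$, the layered codes of \cite{layered} were shown to be optimal among linear codes in \cite{prakash,elyasi,duursma}, and recently among all codes by Tian \cite{tiankd}. The linear trade-off for one complete failure is now known for every $k$ \cite{tianlin}. Constructions and partial converses for several complete failures appear in \cite{zorgui,zorgui2}. For partial losses, exact repair has been studied in clustered storage with a fixed number of failed units \cite{cluster,cluster2}, and for particular code families \cite{patra,dinh}. To our knowledge, none of these works determines which bandwidths one code can attain for different loss sizes.

We show that the answer is governed by an inequality of Kraft type. A stored symbol that can be repaired with $c$ transmitted symbols uses up about $1/(c+1)$ symbols of redundancy, and these charges add. Our results assume, as in \cite{mital}, that each helper's message depends on its own content only.
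\begin{itemize}
\item Theorem~\ref{thm:main} determines the achievable bandwidth curves to within two transmitted symbols per lost symbol. It covers nonlinear codes for all $n$ and $k$ when $r=1$, and more generally when $r$ divides $n$ and $k$. For linear codes the gap is one symbol, and no divisibility is needed.
\item Theorem~\ref{thm:steps} removes the gap for $r=1$, $k=n-1$ and integer costs. For nonlinear codes it requires the distinct costs to be well separated.
\item Theorem~\ref{thm:rho} gives the entire exact-repair trade-off for $r=1$, $k=n-1$ and each fixed $\rho$, over all codes. Its case $\rho=0$ is the main theorem of \cite{tiankd}.
\end{itemize}
Section~\ref{sec:disc} applies Theorem~\ref{thm:main} in a high-rate regime, where it gives the optimal mean bandwidth for a random loss and the price of not knowing $\rho$, both to first order.

The main step is a chain of auxiliary random variables that depends only on the stored data and bounds the cost of every repair scheme at once. It is an entropic counterpart of the Harder--Narasimhan filtration, which was studied for linear codes in \cite{randriam}. Each link optimizes a functional familiar from the entropic description of hypercontractivity \cite{nair}, and it is compared with a repair scheme by the copy construction of Zhang and Yeung \cite{zy}. For repair that reads stored symbols directly, a charge of $1/(c+1)$ per symbol follows from the classical random-ordering argument, as in \cite{ppz}. Here the helpers may send arbitrary functions of their data. The proof of Theorem~\ref{thm:rho} is separate and adapts that of \cite{tiankd}.

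\textbf{\textit{Notations}}. We write $[i:j]=\{i,\ldots,j\}$, $[j]=[1:j]$, $y^+=\max\{y,0\}$ and $X_{>j}=(X_{j+1},\ldots,X_n)$. Entropies are measured in stored symbols, and all variables inside entropies take finitely many values.

\section{System Model}\label{sec:model}
A uniformly distributed file of entropy $M$ is encoded into $X=(X_1,\ldots,X_n)$. Node $i$ stores $X_i$, which consists of $\alpha$ symbols from a finite alphabet. Any $k$ nodes determine the file. We put
\[
s\triangleq n-k,\qquad T\triangleq n/s,
\]
and assume $k\ge1$ and $1\le r\le s$. The rate of the code is $M/(n\alpha)$, which is at most $k/n$.

In a repair round, each node in a set $\mathcal F$ of $r$ \textit{faulty nodes} loses $e$ symbols, in arbitrary but known positions. In the notation of \cite{mital}, $\rho=1-e/\alpha$. Each \textit{complete node} $j\notin\mathcal F$ broadcasts a function $S_j$ of $X_j$. The function may depend on $\mathcal F$ and on the erased positions, and different nodes may send different amounts. Every faulty node must recover its original content from $S=(S_j)_{j\notin\mathcal F}$ and its surviving symbols. Consequently,
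\begin{equation}\label{eq:repair}
H(X_i\mid S)\le\alpha-e,\qquad i\in\mathcal F.
\end{equation}
The repair bandwidth $\gamma(e)$ is the largest value of $\sum_jH(S_j)$ over all such failures, with $\gamma(0)=0$. A code is \textit{linear} if the alphabet is a field and the encoding and helper functions are linear.

\begin{definition}\label{def:profile}
A \emph{cost profile} is a nondecreasing function $c:[0,1]\to[0,\infty)$. For $R\ge 0$, the pair $(R,c)$ is \emph{achievable} if, for every $\varepsilon>0$, there is a code with $\alpha\ge1/\varepsilon$, rate at least $R-\varepsilon$, and
\[
\gamma(e)\le r\alpha\left(\int_0^{e/\alpha}c(x)\,dx+\varepsilon\right)\qquad\text{for all } e\in[0:\alpha].
\]
\end{definition}

A cost profile describes a convex bandwidth curve. Remark~\ref{rem:env} treats other curves. Our construction uses the following result of Ye and Barg.

\begin{proposition}[\cite{yebarg}]\label{prop:yb}
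Let $w>s$. There is an integer $\ell$ such that, over every sufficiently large finite field, there is a linear $(w,w-s)$ MDS array code with $\ell$ symbols per node and the following property. For every $a\in[s]$, any $a$ erased nodes can be recovered from $a\ell/s$ linear combinations sent by each of the other $w-a$ nodes.
\end{proposition}

\section{Storage-Bandwidth Trade-off for All Loss Sizes}\label{sec:main}
Take $n=4$, $k=3$ and $r=1$. A symbol protected by a parity check on $w$ nodes can be repaired with $w-1$ transmissions, and its share of the redundancy is $1/w$. At rate $5/8$, one design protects half of each node with $w=2$ and half with $w=4$. Another protects a quarter with $w=2$ and the rest with $w=3$. As shown below, a node can always repair its cheapest symbols first. The first design then needs bandwidth $\alpha/2$ for a half loss and $2\alpha$ for a complete loss. The second needs $3\alpha/4$ and $7\alpha/4$, so neither is better for both losses. The next theorem limits how much any other code can improve on this accounting.

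Let $\langle y\rangle\triangleq\min\{\max\{y,1\},T\}$, and define
\begin{equation}
K_b(c)\triangleq\int_0^1\frac{dx}{\langle c(x)+b\rangle}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $1\le r\le n-k$, and let $c$ be a cost profile.
\begin{enumerate}
\item[(a)] If $K_0(c)\le1-R$, then $(R,c)$ is achievable by linear codes.
\item[(b)] If $(R,c)$ is achievable by linear codes, then $K_1(c)\le1-R$.
\item[(c)] If $r$ divides $n$ and $k$, and $(R,c)$ is achievable by arbitrary codes, then $K_2(c)\le1-R$.
\end{enumerate}
\end{theorem}

Since $K_b(c)=K_0(c+b)$, the construction for (a) achieves $(R,c+1)$ in case (b) and $(R,c+2)$ in case (c).

\subsection{Code construction}\label{sec:code}
The component codes are the layered codes of \cite{layered}, in the form given for several failures in \cite{zorgui2}. Mixing component codes inside a node is an idea from clustered storage \cite{cluster,cluster2}. We choose the mixing so that it serves every loss size.

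For $w\in[s+1:n]$, the code $\mathcal C_w$ places an independent codeword from Proposition~\ref{prop:yb} on each $w$-subset of the nodes. Its rate is $1-s/w$, and each node stores $\ell\binom{n-1}{w-1}$ symbols. Any $k$ nodes miss at most $s$ members of a subset, so they recover the data. To rebuild all nodes of $\mathcal F$ completely, helper $j$ sends
\[
\sum_{\mathcal B\ni j,\ |\mathcal B|=w}|\mathcal B\cap\mathcal F|\,\frac{\ell}{s}=\frac{r\ell}{s}\binom{n-2}{w-2}
\]
symbols. The cost per rebuilt symbol is therefore
\begin{equation}\label{eq:cw}
c_w=\frac{(n-r)(w-1)}{(n-1)s}\le\frac{w-1}{s}.
\end{equation}
Let $\mathcal C_s$ be the all-zero code, which has rate $0$ and cost $c_s=0$. By taking several copies, give all these codes the same node size $\alpha_0$.

Fix a nondecreasing function $w:[0,1]\to[s:n]$ and a large integer $P$. Form $P$ independent stripes, where stripe $p$ uses $\mathcal C_{w((p-1)/P)}$. Let $\alpha=P\alpha_0$, and choose a sufficiently large field. Each node lists its symbols stripe by stripe as $u_1,\ldots,u_\alpha$. It stores the values of the polynomial
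\[
u_1z^{\alpha-1}+u_2z^{\alpha-2}+\cdots+u_\alpha
\]
at $\alpha$ distinct points. This map is invertible, so complete nodes have access to their stripes.

After a loss of $e$ values at each faulty node, the helpers broadcast the messages that rebuild the first $\lceil e/\alpha_0\rceil$ stripes. A faulty node then knows $u_1,\ldots,u_e$. The unknown part of its polynomial has degree less than $\alpha-e$, so its $\alpha-e$ surviving values determine it. Letting $P\to\infty$ shows that linear codes achieve
\begin{equation}\label{eq:ach}
R=1-\int_0^1\frac{s}{w(x)}\,dx,\qquad c(x)=c_{w(x)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $w(x)=\lceil s\langle c(x)\rangle\rceil$, so that $s/w(x)\le1/\langle c(x)\rangle$. If $c(x)\le1$, then $w(x)=s$ and $c_{w(x)}=0$. Otherwise, \eqref{eq:cw} gives $c_{w(x)}\le\langle c(x)\rangle\le c(x)$. Now apply \eqref{eq:ach}.
\end{proof}

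\subsection{A filtration of the stored data}
Fix any code. Let $1/\eta$ be a positive integer multiple of $s$, and let $\mathcal G=\{1,1+\eta,\ldots,T\}$. Sums over $\tau$ run over $\mathcal G$. For a random variable $Y$ jointly distributed with $X$, put
\[
J_\tau(Y)\triangleq(\tau-1)\sum_{j=1}^nH(X_j\mid Y)-\tau H(X\mid Y).
\]
Let $Y_1$ be constant. For $\tau>1$, let $Y_\tau=(Y_{\tau-\eta},V)$, where $V$ minimizes $J_\tau(Y_{\tau-\eta},V)$ over all conditional distributions of $V$ given $(X,Y_{\tau-\eta})$.

The minimum exists. For each value of $Y_{\tau-\eta}$, choosing $V$ means writing the conditional law of $X$ as a finite mixture. The objective is the average of a continuous function of the components, and the lower convex envelope of such a function on a simplex is attained by a finite mixture, by Carath\'eodory's theorem.

By minimality, $J_\tau(Y_\tau,V)\ge J_\tau(Y_\tau)$ for every further variable $V$. Equivalently,
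\begin{equation}\label{eq:stable}
(\tau-1)\sum_jI(X_j;V\mid Y_\tau)\le\tau I(X;V\mid Y_\tau).
\end{equation}
This also holds, trivially, at $\tau=1$. Define
\[
h_i(\tau)\triangleq\alpha-H(X_i\mid Y_\tau),\qquad h(\tau)\triangleq\frac1n\sum_ih_i(\tau).
\]
Each $h_i$ is nondecreasing. Put $\mu_1=h(1)$ and $\mu_\tau=h(\tau)-h(\tau-\eta)$ for $\tau>1$. Then $\mu_\tau\ge0$ and $\sum_\tau\mu_\tau\le\alpha$. Exchanging the order of summation gives, for $t\in\mathcal G$,
\begin{equation}\label{eq:hsum}
\eta\sum_{1<\tau\le t}h(\tau)\le\sum_\tau\mu_\tau(t-\tau)^++\eta\alpha.
\end{equation}

The number $\mu_\tau$ plays the role of the amount of data per node that is protected by checks on $\tau$ nodes. The first lemma charges redundancy to this data.

\begin{lemma}\label{lem:budget}
$\displaystyle\sum_\tau\mu_\tau\left(\frac1\tau-\frac1T\right)\le\frac{k\alpha-M}{n}$.
\end{lemma}
\begin{proof}
For $\tau>1$, the inequality $J_\tau(Y_\tau)\le J_\tau(Y_{\tau-\eta})$ reads $I(X;Y_\tau\mid Y_{\tau-\eta})\le n\mu_\tau(1-1/\tau)$. Any $k$ nodes determine $X$, so averaging over the $k$-subsets gives $H(X\mid Y_T)\le k(\alpha-h(T))$. Hence
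\[
M=I(X;Y_T)+H(X\mid Y_T)\le k\alpha+n\sum_\tau\mu_\tau\left(1-\frac1\tau-\frac kn\right),
\]
and $1-k/n=1/T$.
\end{proof}

The second lemma transfers \eqref{eq:stable} to functions of the individual nodes. Let $Z=(Z_1,\ldots,Z_n)$, where $Z_j$ is a function of $X_j$. Define
\[
m_\tau\triangleq\sum_jH(Z_j\mid Y_\tau),\qquad D_\tau\triangleq m_\tau-H(Z\mid Y_\tau),\qquad g_\tau\triangleq\min_{\sigma\in\mathcal G,\ \sigma\le\tau}D_\sigma .
\]

\begin{lemma}\label{lem:local}
For all $\tau\in\mathcal G$ and every $V$,
\begin{equation}\label{eq:local}
(\tau-1)\sum_jI(Z_j;V\mid Y_\tau)\le\tau I(Z;V\mid Y_\tau).
\end{equation}
Moreover, for all $t\in\mathcal G$,
\begin{equation}\label{eq:key}
H(Z)\ge\eta\sum_{1<\tau\le t}g_\tau+m_t-tg_t .
\end{equation}
\end{lemma}
\begin{proof}
Let $(Z,Y_\tau,V')$ have the same law as $(Z,Y_\tau,V)$, with $V'$ conditionally independent of $X$ given $(Z,Y_\tau)$. Then $I(X;V'\mid Y_\tau)=I(Z;V\mid Y_\tau)$ and $I(X_j;V'\mid Y_\tau)\ge I(Z_j;V\mid Y_\tau)$. Applying \eqref{eq:stable} to $V'$ proves \eqref{eq:local}.

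For $\tau<T$, take $V=Y_{\tau+\eta}$ in \eqref{eq:local}. After rearrangement this gives
\[
\tau(D_\tau-D_{\tau+\eta})\le m_\tau-m_{\tau+\eta}.
\]
The right side is nonnegative, and $g_\tau-g_{\tau+\eta}\le(D_\tau-D_{\tau+\eta})^+$. The same inequality therefore holds with $g$ in place of $D$. Summing it over $\tau<t$ yields
\[
g_1+\eta\sum_{1<\tau\le t}g_\tau-tg_t\le m_1-m_t .
\]
Since $m_1-g_1=H(Z)$, this is \eqref{eq:key}.
\end{proof}

\subsection{The cost of a repair}
The same numbers $\mu_\tau$ bound the bandwidth for every loss size.

\begin{lemma}\label{lem:cost}
Let $t\in\mathcal G$ and $e\in[0:\alpha]$.
\begin{enumerate}
\item[(i)] If the code is linear, or $e=\alpha$, or $r=1$ and $t\le2$, then
\[
(t-1)e-\frac{\gamma(e)}{r}\le\sum_\tau\mu_\tau(t-\tau)^++\eta\alpha .
\]
\item[(ii)] If $r=1$ and $t\ge2$, then every code satisfies
\[
(t-1)e-\gamma(e)\le\sum_{\tau\le t}\mu_\tau\max\{t-\tau,1\}+\eta\alpha .
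\]
\end{enumerate}
\end{lemma}
\begin{proof}
For each $\mathcal F$, fix one erasure pattern and its messages $S$.

(i) In the first two cases, each $i\in\mathcal F$ has a variable $U_i$ that is a function of $X_i$, is also a function of $S$, and satisfies $H(X_i\mid U_i)\le\alpha-e$. If $e=\alpha$, take $U_i=X_i$. For a linear code, take $X_i$ modulo the subspace of values of $X_i$ compatible with $S=0$. That subspace has dimension at most $\alpha-e$, by \eqref{eq:repair}.

Let $Z_i=U_i$ for $i\in\mathcal F$, and $Z_j=S_j$ otherwise. Then $H(Z)=H(S)\le\gamma(e)$, and
\[
D_\tau\ge\sum_{i\in\mathcal F}H(U_i\mid Y_\tau)\ge\sum_{i\in\mathcal F}(e-h_i(\tau)).
\]
The last expression is nonincreasing in $\tau$, so it is also a lower bound on $g_\tau$. Taking $V=Z$ in \eqref{eq:local} gives $m_t\ge tD_t\ge tg_t$. Thus \eqref{eq:key} implies
\[
\gamma(e)\ge\eta\sum_{1<\tau\le t}\ \sum_{i\in\mathcal F}(e-h_i(\tau)).
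\]
Average over $\mathcal F$ and use \eqref{eq:hsum}.

In the third case, $\gamma(e)\ge I(X_i;S)\ge e-h_i(1)$ for $\mathcal F=\{i\}$. Averaging gives $e-\gamma(e)\le\mu_1$. Since $0\le t-1\le1$, it follows that $(t-1)e-\gamma(e)\le(t-1)\mu_1$.

(ii) For a nonlinear code, the messages may only narrow $X_i$ down to a list, and $U_i$ need not exist. We therefore take $\mathcal F=\{i\}$, $Z_i=X_i$, and $Z_j=S_j$ for $j\ne i$. By \eqref{eq:repair}, $H(Z)\le\gamma(e)+\alpha-e$, and
\[
D_\tau=\sum_{j\ne i}H(S_j\mid Y_\tau)-H(S\mid Y_\tau)+I(X_i;S\mid Y_\tau)\ge e-h_i(\tau).
\]
As before, $g_\tau\ge e-h_i(\tau)$. Taking $V=S$ in \eqref{eq:local} gives $(t-1)\big(D_t+H(S\mid Y_t)\big)\le tH(S\mid Y_t)$. Hence
\[
(t-1)g_t\le H(S\mid Y_t)\le m_t-H(X_i\mid Y_t),
\]
so $m_t-tg_t\ge\alpha-h_i(t)-g_t$. Substituting into \eqref{eq:key}, we obtain
\[
\gamma(e)\ge\eta\sum_{1<\tau\le t}g_\tau-g_t+e-h_i(t).
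\]
There are $1/\eta$ indices with $t-1<\tau\le t$, and $g_\tau\ge g_t$ for each of them. These terms absorb $-g_t$, leaving
\[
\gamma(e)\ge\eta\sum_{1<\tau\le t-1}(e-h_i(\tau))+e-h_i(t).
\]
Average over $i$, apply \eqref{eq:hsum} at $t-1$, and use $(t-1-\tau)^++1=\max\{t-\tau,1\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
For $\lambda\ge0$, put
\[
\phi(\lambda)\triangleq\max_{e\in[0:\alpha]}\left(\lambda e-\frac{\gamma(e)}r\right).
\]
Let $b=1$ for a linear code, and $b=2$ for an arbitrary code with $r=1$. If $T\le b$, then $K_b(c)=1/T$, and the claim is just $R\le k/n$. Assume $T>b$.

For $\tau\le t$ we have $\max\{t-\tau,1\}\le t+1-\tau$. Also, $\phi$ is $\alpha$-Lipschitz. Rounding $\lambda+1$ down to a point $t\in\mathcal G$, Lemma~\ref{lem:cost} gives
\begin{equation}\label{eq:phi}
\phi(\lambda)\le\sum_\tau\mu_\tau(\lambda+b-\tau)^++2\eta\alpha,\qquad0\le\lambda\le T-b.
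\end{equation}
Let $\nu$ be the measure with density $2u^{-3}$ on $[1,T)$ and an atom of mass $T^{-2}$ at $T$. It has total mass $1$, and direct integration shows that
\begin{equation}\label{eq:nu}
\int(u-y)^+\,\nu(du)=\left(\frac1y-\frac1T\right)^+,\qquad y\ge1.
\end{equation}
Put $\lambda=u-b$ in \eqref{eq:phi} and integrate over $u\in[b,T]$. Apply \eqref{eq:nu} and Lemma~\ref{lem:budget}, and then let $\eta\to0$. The result is
\begin{equation}\label{eq:finite}
\int_{[b,T]}\phi(u-b)\,\nu(du)\le\frac{k\alpha-M}{n}.
\end{equation}

If $r>1$ divides $n$ and $k$, merge the nodes into $n/r$ groups of size $r$. Each group stores $r\alpha$ symbols, any $k/r$ groups determine the file, and $T$ is unchanged. When one group is faulty, its content has entropy at most $r\alpha-re$ given the messages of the other groups. This is \eqref{eq:repair} for the merged system, and it is the only property of repair used for arbitrary codes in Lemma~\ref{lem:cost}. The argument above therefore applies to the groups. It yields \eqref{eq:finite} for $b=2$, with both sides multiplied by $r$.

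Finally, take a code as in Definition~\ref{def:profile}. Let $x_\lambda$ be the length of the interval $\{x:c(x)<\lambda\}$. The choice $e=\lfloor\alpha x_\lambda\rfloor$ shows that
\begin{equation}\label{eq:philow}
\frac{\phi(\lambda)}{\alpha}\ge\int_0^1(\lambda-c(x))^+dx-(\lambda+1)\varepsilon .
\end{equation}
By \eqref{eq:nu} and \eqref{eq:finite}, $K_b(c)-1/T-T\varepsilon\le k/n-R+\varepsilon$. Let $\varepsilon\to0$ and use $1/T+k/n=1$.
\end{proof}

\begin{remark}\label{rem:env}
The converses also apply to a single finite code whose bandwidth curve is not convex. Let $c$ be the slope of the lower convex envelope of the points $(e/\alpha,\gamma(e)/(r\alpha))$. Then $\phi(\lambda)=\alpha\int_0^1(\lambda-c(x))^+dx$. Under the respective assumptions of (b) and (c), inequality \eqref{eq:finite} gives $K_b(c)\le1-M/(n\alpha)$.
\end{remark}

\section{Special Cases}\label{sec:special}
In this section $r=1$ and $k=n-1$, so that $T=n$ and $c_w=w-1$.

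\begin{theorem}\label{thm:steps}
Let $r=1$ and $k=n-1$, and let the cost profile $c$ take values in $[0:n-1]$. Then $(R,c)$ is achievable by linear codes if and only if
\begin{equation}\label{eq:kraft}
\int_0^1\frac{dx}{c(x)+1}\le1-R.
\end{equation}
If, in addition, any two distinct numbers among $0$ and the values of $c$ differ by at least $9$, then \eqref{eq:kraft} is necessary for arbitrary codes as well.
\end{theorem}
\begin{proof}
Sufficiency is \eqref{eq:ach} with $w(x)=c(x)+1$. Necessity for linear codes is Theorem~\ref{thm:main}(b).

For arbitrary codes, let $w_1<\cdots<w_L$ be the values of $c+1$. Let $\psi(y)$ be the maximum of the constant $1/n$ and the tangents $2/w_j-y/w_j^2$ to the function $1/y$. Then $\psi(w_j)=1/w_j$ and $\psi(y)\le1/y$ on $[1,n]$. Moreover,
\[
\psi(y)-\frac1n=\sum_{j=1}^La_j(t_j-y)^+,
\]
where
\[
t_j=\frac{2w_jw_{j+1}}{w_j+w_{j+1}},\quad a_j=\frac1{w_j^2}-\frac1{w_{j+1}^2}\quad(j<L),\qquad t_L=2w_L-\frac{w_L^2}n,\quad a_L=\frac1{w_L^2}.
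\]
Take a code as in Definition~\ref{def:profile}, and choose $\eta$ so that all $t_j$ lie in $\mathcal G$.

We apply Lemma~\ref{lem:cost} at each $t_j$. At $t_L$ we use part (i) with $e=\alpha$. This choice of $e$ attains the lower bound \eqref{eq:philow} at $\lambda=t_L-1$, because $c+1\le w_L\le t_L$. If $j<L$ and $w_j=1$, then $t_j<2$, and part (i) applies again. For the remaining set $\mathcal J$ of indices we use part (ii). Multiplying by $a_j$, adding, and using \eqref{eq:philow} gives
\begin{equation}\label{eq:steps}
\alpha\left(\int_0^1\frac{dx}{c(x)+1}-\frac1n-n\varepsilon-\eta\right)\le\sum_\tau\mu_\tau\left(\psi(\tau)+E(\tau)-\frac1n\right),
\end{equation}
where
\[
E(\tau)=\sum_{j\in\mathcal J}a_j(\tau-t_j+1)\,\mathbf 1\{t_j-1<\tau\le t_j\}.
\]

It remains to show that $\psi(\tau)+E(\tau)\le1/\tau$. Fix $j\in\mathcal J$, and write $w=w_j$, $w'=w_{j+1}$ and $d=w'-w$. By assumption $w\ge9$ and $d\ge9$, so
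\[
\theta\triangleq t_j-w=\frac{wd}{2w+d}\ge3 .
\]
Thus $(t_j-1,t_j]\subset(w,w')$. These intervals are disjoint for different $j$, and on this one $\psi$ is the tangent at $w$. For $\tau=t_j-u$ with $0\le u<1$,
\[
\frac1\tau-\psi(\tau)=\frac{(\theta-u)^2}{\tau w^2}\ge\frac{\theta^2(1-u)}{t_jw^2},\qquad E(\tau)=a_j(1-u).
\]
It is enough to check that $\theta^2/(t_jw^2)\ge a_j$, which is equivalent to $(d-8)ww'\ge2d^2$. This holds because $ww'\ge9(9+d)$ and
\[
9(9+d)(d-8)-2d^2=(d-9)(7d+72)\ge0 .
\]
Lemma~\ref{lem:budget} now bounds the right side of \eqref{eq:steps} by $(k\alpha-M)/n$. Letting $\eta,\varepsilon\to0$ proves \eqref{eq:kraft}.
\end{proof}

We next return to the question in \cite{mital}, where only one loss size has to be repaired. No separation or integrality assumption on the costs is needed here.

\begin{theorem}\label{thm:rho}
Let $r=1$ and $k=n-1$. Any code, linear or not, that exactly repairs every loss of $e=(1-\rho)\alpha$ symbols with bandwidth $\gamma$ satisfies
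\begin{equation}\label{eq:rho}
M\le\min\left\{k\alpha,\ k\rho\alpha+n\min_{w\in[n-1]}\frac{w(w-1)(1-\rho)\alpha+\gamma}{w(w+1)}\right\}.
\end{equation}
For all $\rho\in[0,1]$ and $\gamma/\alpha\ge0$, linear codes attain this bound asymptotically as $\alpha\to\infty$.
\end{theorem}
\begin{proof}
We use the conditional copies of Tian \cite{tiankd}, which build on Duursma's ordered repair bound \cite{duursma}. The additional observation is that each round of copying exposes one more node completely. This limits the number of times the surviving data can be counted.

Fix an erasure pattern for each node $i$, and let $S_{j\to i}$ be the message of node $j$. Let $W_0$ be constant. Given $(X,W_t)$, draw $V_1,\ldots,V_n$ independently, with $V_j$ following the conditional law of $X_{>j}$ given $(X_j,W_t)$. Thus $(X_j,V_j,W_t)$ has the same law as $(X_j,X_{>j},W_t)$. Set $W_{t+1}=(W_t,V_1,\ldots,V_n)$, and define
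\[
M_t=H(X\mid W_t),\qquad A_t=\sum_jH(X_j\mid W_t),\qquad B_t=\sum_{j<i}H(S_{j\to i}\mid W_t).
\]
The chain rule and the conditional independence of the $V_j$ give
\[
A_{t+1}\le\sum_jH(X_j\mid X_{>j},W_t)=M_t,\qquad M_t-M_{t+1}\le\sum_jI(X_j;V_j\mid W_t)=A_t-M_t .
\]
The differences $M_t-M_{t+1}$ are therefore nonincreasing and at most $N\triangleq n\alpha-M$. Hence
\begin{equation}\label{eq:Mt}
M_t\ge n\alpha-(t+1)N .
\end{equation}

Suppose that $W_t$ determines $X_1,\ldots,X_t$, as it does for $t=0$. Any $n-1$ nodes determine the file, so $H(X_{t+1}\mid X_{>t+1},W_t)=0$. Consequently $H(X_{t+1}\mid V_{t+1},W_t)=0$, and $W_{t+1}$ determines $X_{t+1}$. By induction, for $t\le n-2$,
\begin{equation}\label{eq:exposed}
M_t=\sum_{i=t+2}^nH(X_i\mid X_{>i},W_t).
\end{equation}

For a fixed $i$, expanding a mutual information in decreasing order of $j$ gives
\[
\sum_{j<i}I(S_{j\to i};X_{>j}\mid W_t)\ge I\big((S_{j\to i})_{j<i};X_i\mid X_{>i},W_t\big)\ge H(X_i\mid X_{>i},W_t)-\rho\alpha .
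\]
The first inequality holds because $X_{>j}$ determines $X_i$, $X_{>i}$ and the messages $S_{l\to i}$ with $j<l<i$. The second follows from \eqref{eq:repair}. The sum of the left sides over all $i$ is at most $B_t-B_{t+1}$, since $X_{>j}$ may be replaced by $V_j$. Keeping the indices $i\ge t+2$ and using \eqref{eq:exposed} and \eqref{eq:Mt}, we get
\[
B_t-B_{t+1}\ge M_t-(n-t-1)\rho\alpha\ge ne-(t+1)(N-\rho\alpha).
\]
Sum this over $t\in[0:w-1]$. Then repeat the argument with the node order reversed, and add the two bounds. This gives
\[
n\gamma\ge2wne-w(w+1)(N-\rho\alpha),
\]
which rearranges to the $w$-th bound in \eqref{eq:rho}. The bound $M\le k\alpha$ is immediate.

For achievability, suppose that $\gamma=(w-1+\theta)e$ with $w\in[n-1]$ and $\theta\in[0,1]$. In \eqref{eq:ach}, use $\mathcal C_w$, $\mathcal C_{w+1}$ and $\mathcal C_n$ on consecutive intervals of lengths $(1-\theta)(1-\rho)$, $\theta(1-\rho)$ and $\rho$. The resulting file size and the $w$-th bound are both affine in $\theta$, and they agree at $\theta=0$ and $\theta=1$. For $\gamma\ge(n-1)e$, the code $\mathcal C_n$ alone gives $M=k\alpha$.
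\end{proof}

\begin{example}\normalfont
Let $n=4$, $k=3$, $r=1$ and $\rho=1/2$, with $\alpha=4$ and $\gamma=3$ in arbitrary units. The cut-set bound of \cite{mital} allows $M=4+4+3=11$ under functional repair. By Theorem~\ref{thm:rho}, with $w=2$, the optimum under exact repair is $32/3$.
\end{example}

\section{Results and discussion}\label{sec:disc}
Kraft's inequality leads to the optimal mean length of a source code. In the same way, Theorem~\ref{thm:main} leads to the optimal mean repair bandwidth. Suppose that the faulty nodes lose $e=\lceil\xi\alpha\rceil$ symbols each, where $\xi\in[0,1]$ is random. Put
\[
p(x)=\Pr(\xi>x),\qquad Q=\int_0^1\sqrt{p(x)}\,dx .
\]

\begin{corollary}\label{cor:mean}
Let $r$ divide $n$ and $k$, and let $0<R<k/n$ and $Q>0$. Every code of rate $R$ satisfies
\[
\frac{\mathbb E\,\gamma(e)}{r\alpha}\ge\frac{Q^2}{1-R}-2\,\mathbb E\,\xi .
\]
There are linear codes of rate at least $R-o(1)$ with $\mathbb E\,\gamma(e)/(r\alpha)\le Q^2/(k/n-R)+o(1)$ as $\alpha\to\infty$.
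\end{corollary}
\begin{proof}
With $c$ as in Remark~\ref{rem:env}, we have $\mathbb E\,\gamma(e)\ge r\alpha\int cp$. By the Cauchy--Schwarz inequality,
\[
Q^2\le\int(c+2)p\cdot\int\frac1{c+2}\le(1-R)\left(\int cp+2\,\mathbb E\,\xi\right).
\]
For the construction, take $c(x)=\min\{T,\ Q/((k/n-R)\sqrt{p(x)})\}$. Then $K_0(c)\le(k/n-R)+1/T=1-R$ and $\int cp\le Q^2/(k/n-R)$.
\end{proof}

Consider the high-rate regime in which $\delta\triangleq1-R\to0$ and $(n-k)/n=o(\delta)$. For a fixed law of $\xi$, the two bounds in Corollary~\ref{cor:mean} agree to first order, and the optimum is $(1+o(1))Q^2/\delta$. For a known loss fraction $x=1-\rho>0$, this is $(1+o(1))x^2/\delta$. The optimal bandwidth is thus quadratic in the lost fraction. However, one code cannot follow this parabola for all $x$.

\begin{corollary}\label{cor:univ}
Let $r$ divide $n$ and $k$. Let $C^*$ be the infimum of the numbers $C>0$ for which the curve $Cx^2/\delta$, that is, the profile $c(x)=2Cx/\delta$, is achievable at rate $1-\delta$. If $\delta\to0$ and $(n-k)/n=o(\delta)$, then
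\[
C^*=\left(\tfrac12+o(1)\right)\ln\frac1\delta .
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main}(c) gives $\delta\ge K_2(c)\ge\frac{\delta}{2C}\ln(1+C/\delta)$. For small $\delta$ this excludes $C\le1$, because then $\ln(1+C/\delta)\ge C\ln(1+1/\delta)>2C$. Hence $C>1$ and $2C\ge\ln(1/\delta)$. Conversely, for $C\ge1$,
\[
K_0(c)\le\frac{n-k}{n}+\frac{\delta}{2C}\left(1+\ln\frac{2C}{\delta}\right).
\]
For any fixed $\varepsilon>0$ and $2C=(1+\varepsilon)\ln(1/\delta)$, this is eventually at most $\delta$, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

The additive gap in Theorem~\ref{thm:main} is negligible when the costs are large, as they are in these corollaries. When the costs are only a few symbols, the gap is significant and the cut-set bound can be stronger. The construction also uses large nodes and large fields, which we have not tried to reduce.

\section{Conclusion}
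Under exact broadcast repair, losses of different sizes compete for one budget of redundancy. When $r$ divides $n$ and $k$, a Kraft inequality describes this budget for all codes, to within two transmitted symbols per lost symbol. For linear codes it does so to within one symbol for all parameters. When $r=1$ and $k=n-1$, we obtained exact answers over all codes for each single loss size and for well-separated integer costs.

We do not know whether nonlinear codes always satisfy $K_1(c)\le1-R$. We also do not know whether the converses survive when a helper may adapt its message to broadcasts that it has already overheard.

\end{document}
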